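# Four Hoeffding Bounds for the Suboptimality Gap of Learned Conformal Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

An uncertainty set for robust optimization can be shaped on one sample and sized by conformal calibration on another. Chen, Zhou and Zhu (2026) bound the excess worst-case loss of the resulting decision using two theorems of empirical process theory: the Dvoretzky–Kiefer–Wolfowitz inequality with its sharp constant, and the Vapnik–Chervonenkis uniform convergence theorem. We give a short proof that invokes neither. Because the robust loss is monotone in the radius, it is enough to know on which side of a threshold the sample frequencies of three particular sets fall. Four uses of Hoeffding's inequality and one count of traces decide this. Both tools are proved here in a few lines. The argument recovers the full theorem, makes its sample-size requirement explicit, and divides the leading constant of the learning error by eight.

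## 1 Introduction

A robust decision minimizes the largest loss over a set of plausible outcomes. Conformal prediction can choose the size of this set so that it covers the outcome with a prescribed probability (Vovk et al., 2005). The shape of the set is left free, and it can have a large effect on the cost of the decision.

Chen, Zhou and Zhu (2026), cited below as CZZ, learn a polyhedral shape from $n$ observations and recalibrate its radius on $m$ further observations. Their main quantitative result, Theorem 2, compares the resulting loss with that of an oracle who knows the distribution. Up to optimization error, the gap is of order $m^{-1/2}+\sqrt{V\log n/n}$, where $V$ is the VC dimension of the family of sets. Their proof splits the gap into four differences and controls three of them by inverting two-sided uniform estimates of distribution functions.

In this paper, we show that much less is needed. Three empirical radii matter, and each can hurt in only one direction. A one-sided bound on a radius is a statement about the frequency of a single set. Two of the three sets are independent of the sample on which they are tested. Only the third needs the VC dimension.

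| Radius | Proof in CZZ | Proof here |
|---|---|---|
| Learned shape, fresh data | DKW inequality with the constant of Massart (1990) | Upper bound, by one Hoeffding bound |
| Oracle shape, learning data | Two-sided VC theorem | Upper bound, by one Hoeffding bound |
| Learned shape, learning data | Two-sided VC theorem | Lower bound, by two Hoeffding bounds and a count |

The proof of the gap bound consists of Appendices A and B.2 and relies on no cited result.

**Related work.** The method and the theorem are due to CZZ, and we know of no other proof of the theorem. Nearby results also rest on uniform deviations. These include the efficiency bounds for learning followed by recalibration of Bai et al. (2022), and the decision-risk bounds of Bao et al. (2025). Bao et al. (2026) locate conformal quantiles by evaluating the distribution function at shifted radii, as we do, but on an event supplied by the VC inequality.

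Our individual ingredients are classical. Vovk (2012) applies the inequality of Hoeffding (1963) to a split conformal radius. Luedtke and Ahmed (2008) use one-sided binomial tails for sampled chance constraints, and treat a fixed optimizer separately from the data-dependent one. The ghost sample and the union bound over traces come from Vapnik and Chervonenkis (1971). Versions for a data-dependent output appear in Catoni (2004) and Steinke and Zakynthinou (2020). Other one-sided treatments pass to the ghost sample through a lower bound on a binomial tail (Leboeuf et al., 2021) or through Jensen's inequality (Portier, 2026), whereas we reuse Hoeffding's inequality. The count is that of Sauer (1972) and Shelah (1972), with the usual binomial estimate folded into the usual induction. We claim no new concentration inequality. Our contribution is the reduction of the theorem to four elementary comparisons.

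## 2 Problem Setup and Preliminaries

Let $P$ be the law of a feature–outcome pair $(X,Y)$ with $Y\in\mathcal Y\subseteq\mathbb R^d$. Fix a predictor $\hat f$, a loss $g$, a decision set $\mathcal Z$, and a coverage level $\tau=1-\alpha\in(0,1)$. A parameter $\theta=(w_k,b_k)_{k\le K}\in\Theta$ defines the score
$$
s(x,y;\theta)=\max_{k\le K}\{w_k^\top(y-\hat f(x))+b_k\}.
$$
At a fixed context $x$, the robust loss with radius $r$ is
$$
\mathcal L(\theta,r)=\min_{z\in\mathcal Z}\ \max_{u\in\mathcal Y:\ s(x,u;\theta)\le r} g(z,u).
$$
It is nondecreasing in $r$, since the inner feasible set grows with $r$. We write
$$
A(\theta,r)=\{(x,y):s(x,y;\theta)\le r\},\qquad \mathcal A=\{A(\theta,r):\theta\in\Theta,\ r\in\mathbb R\}.
$$

### 2.1 Preliminaries: A Tail Bound and a Count

The following two facts are proved in Appendix A.

**Lemma 1 (Hoeffding's Inequality for Indicators).** *Let $\bar B$ be the average of $N$ independent $\{0,1\}$-valued random variables. For $t>0$, each of the events $\{\bar B-\mathbb E\bar B\ge t\}$ and $\{\mathbb E\bar B-\bar B\ge t\}$ has probability at most $e^{-2Nt^2}$.*

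A family *shatters* a set $T$ if its intersections with $T$ include every subset of $T$. Its VC dimension is the largest size of a shattered set. The *trace* of a set $A$ on points $u_1,\dots,u_N$ is $\{i:u_i\in A\}$.

**Lemma 2 (Number of Traces).** *If $1\le V\le N$, a family of VC dimension at most $V$ has at most $(eN/V)^V$ traces on any $N$ points, with repetitions allowed.*

## 3 Learning and Recalibration

We recall the procedure of CZZ. For a sample $\mathcal D$ of size $N$, let $P_{\mathcal D}(A)$ be the fraction of its points in $A$, and put $c_N=\lceil(N+1)\tau\rceil$. The conformal and population radii are
$$
R(\mathcal D;\theta)=\inf\{r:P_{\mathcal D}(A(\theta,r))\ge c_N/N\},\qquad
R^\star(\theta)=\inf\{r:P(A(\theta,r))\ge\tau\},
$$
where $\inf\emptyset=+\infty$.

**Step 1: Learning.** From a sample $\mathcal D_n$, choose $\hat\theta$ to approximately minimize $\mathcal L(\theta,R(\mathcal D_n;\theta))$. The rule may be any measurable function of $\mathcal D_n$. If it uses independent randomness, we condition on that randomness throughout.

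**Step 2: Recalibration.** From a second sample $\mathcal D_m$, compute $R(\mathcal D_m;\hat\theta)$. Take the robust decision for the shape $\hat\theta$ and this radius.

## 4 Theoretical Analysis

We first record the coverage guarantee and then state the gap bound. Appendix B contains the proofs.

### 4.1 Validity After Recalibration

This is Theorem 1 of CZZ. We include the standard rank argument for completeness.

**Theorem 1 (Coverage).** *If the points of $\mathcal D_n$ and $\mathcal D_m$ and a test point $(X,Y)$ are jointly exchangeable, then $\mathbb P\{s(X,Y;\hat\theta)\le R(\mathcal D_m;\hat\theta)\}\ge1-\alpha$.*

### 4.2 Suboptimality Gap

Let $\theta^\star$ minimize $\mathcal L(\theta,R^\star(\theta))$ over $\Theta$, and define
$$
\Delta=\mathcal L(\hat\theta,R(\mathcal D_m;\hat\theta))-\mathcal L(\theta^\star,R^\star(\theta^\star)).
$$
The hypotheses are those of Assumption 2 in CZZ. Conditions (b) and (d) are written in the form in which their proof uses them; see Remark 1.

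**Assumption 1 (Regularity).** *The observations are independent with law $P$, and the following hold.*

- *(a) The family $\mathcal A$ has VC dimension $V$.*
- *(b) There are $\kappa,\rho>0$ such that, for every $\theta$, the score $s(X,Y;\theta)$ has a density that is at least $\kappa$ on $[R^\star(\theta)-\rho,R^\star(\theta)+\rho]$.*
- *(c) For every $\theta$, the function $\mathcal L(\theta,\cdot)$ is $L_r$-Lipschitz.*
- *(d) $\mathcal L(\hat\theta,R(\mathcal D_n;\hat\theta))\le\inf_\theta\mathcal L(\theta,R(\mathcal D_n;\theta))+\epsilon_{\rm opt}$.*

Varying $r$ shatters any single point, so $V\ge1$. For $\delta\in(0,1)$, set
$$
\eta_N=\sqrt{\frac{\log(4/\delta)}{2N}}+\frac2N,\qquad
\beta_n=\sqrt{\frac{2\,[V\log(2en/V)+\log(4/\delta)]}{n}}.
$$

**Theorem 2 (Gap Bound).** *Suppose that Assumption 1 holds, that $n\ge V$, and that $\max\{\eta_m,\ \eta_n+\beta_n\}\le\kappa\rho$. Then, with probability at least $1-\delta$,*
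$$
\Delta\le\frac{L_r}{\kappa}\,(\eta_m+2\eta_n+\beta_n)+\epsilon_{\rm opt}.
$$

**Corollary 1 (Theorem 2 of CZZ).** *Under Assumption 1, for all sufficiently large $m$ and $n$, with probability at least $1-\delta$,*
$$
\Delta\le\frac{L_r}{\kappa}\sqrt{\frac{\log(4/\delta)}{2m}}
+\frac{2L_r}{\kappa}\sqrt{\frac{32\,[V\log(en/V)+\log(16/\delta)]}{n}}
+\frac{2L_r}{\kappa}\Big(\frac1m+\frac2n\Big)+\epsilon_{\rm opt}.
$$

The calibration terms of the two bounds are equal. The leading coefficient of $(L_r/\kappa)\sqrt{V\log n/n}$ is $\sqrt2$ in Theorem 2 and $8\sqrt2$ in Corollary 1.

**Remark 1 (The Neighborhood in Condition (b)).** CZZ ask for the density bound on a neighborhood of $R^\star(\theta)$ without naming its width. Their proof inverts all the distribution functions simultaneously, which uses a common width $\rho$. This reading is forced: Appendix C shows that their inequality can fail if the width shrinks with $\theta$.

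**Remark 2 (Averaged Losses).** The algorithm of CZZ averages the robust loss over the learning contexts, while their gap analysis fixes one context. Our proof uses only that $\mathcal L$ is nondecreasing and Lipschitz in $r$ for each realization of the data. It therefore also applies when $\mathcal L$ is replaced by that average in both (d) and $\Delta$, with any nonrandom comparator $\theta^\star$.

## 5 Conclusion and Discussion

The gap bound follows from four one-sided comparisons of frequencies. Three are ordinary binomial tail bounds. The fourth is the classical pair-swapping step, and it is the only place where the VC dimension enters. Polyhedrality is not used, so the proof applies to any jointly measurable family of scores satisfying Assumption 1. Like the original argument, ours retains the factor $\sqrt{\log n}$, which here comes from the union bound over traces.

## References

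- Y. Bai, S. Mei, H. Wang, Y. Zhou and C. Xiong (2022). Efficient and differentiable conformal prediction with general function classes. arXiv:2202.11091.
- Y. Bao, Y. Hu, H. Ren, P. Zhao and C. Zou (2025). Optimal model selection for conformalized robust optimization. arXiv:2507.04716.
- Y. Bao, Y. Min, H. Ren and C. Zou (2026). Conformalized safe feasible sets in uncertain decision systems. arXiv:2609.24496.
- O. Catoni (2004). Improved Vapnik Cervonenkis bounds. arXiv:math/0410280.
- S. Chen, W. Zhou and S. Zhu (2026). Learning polyhedral conformal sets for robust optimization. arXiv:2605.08506.
- W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.
- J.-S. Leboeuf, F. LeBlanc and M. Marchand (2021). Improving generalization bounds for VC classes using the hypergeometric tail inversion. arXiv:2111.00062.
- J. Luedtke and S. Ahmed (2008). A sample approximation approach for optimization with probabilistic constraints. *SIAM J. Optim.* 19, 674–699.
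- P. Massart (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18, 1269–1283.
- F. Portier (2026). A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719.
- N. Sauer (1972). On the density of families of sets. *J. Combin. Theory Ser. A* 13, 145–147.
- S. Shelah (1972). A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific J. Math.* 41, 247–261.
- T. Steinke and L. Zakynthinou (2020). Reasoning about generalization via conditional mutual information. *Conference on Learning Theory*.
- V. N. Vapnik and A. Ya. Chervonenkis (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16, 264–280.
- V. Vovk (2012). Conditional validity of inductive conformal predictors. *Asian Conference on Machine Learning*.
- V. Vovk, A. Gammerman and G. Shafer (2005). *Algorithmic Learning in a Random World*. Springer.

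## A Proofs in Section 2

### A.1 Proof of Lemma 1

For an indicator $B$, let $\psi(\lambda)=\log\mathbb Ee^{\lambda(B-\mathbb EB)}$. Then $\psi(0)=\psi'(0)=0$, and $\psi''(\lambda)=q(1-q)\le1/4$ with $q=\mathbb E[Be^{\lambda B}]/\mathbb Ee^{\lambda B}$. Hence $\psi(\lambda)\le\lambda^2/8$. For $\lambda>0$, independence and Markov's inequality give
$$
\mathbb P\{\bar B-\mathbb E\bar B\ge t\}\le e^{N\lambda^2/8-N\lambda t}.
$$
Take $\lambda=4t$. For the other tail, replace each $B$ by $1-B$. ∎

### A.2 Proof of Lemma 2

Put $t=V/N\in(0,1]$. We show by induction on $k$ that, for every integer $v$, a family $\mathcal F$ of subsets of $[k]=\{1,\dots,k\}$ that shatters no set of size greater than $v$ satisfies
$$
|\mathcal F|\le t^{-v}(1+t)^k.
$$
This is trivial for the empty family. A nonempty family shatters $\emptyset$, so $v\ge0$, which settles $k=0$. For $k\ge1$, let
$$
\mathcal F'=\{S\setminus\{k\}:S\in\mathcal F\},\qquad
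\mathcal F''=\{S\subseteq[k-1]:S\in\mathcal F\text{ and }S\cup\{k\}\in\mathcal F\}.
$$
If $\mathcal F'$ shatters $T$, so does $\mathcal F$. If $\mathcal F''$ shatters $T$, then $\mathcal F$ shatters $T\cup\{k\}$. Therefore
$$
|\mathcal F|=|\mathcal F'|+|\mathcal F''|\le(t^{-v}+t^{1-v})(1+t)^{k-1}=t^{-v}(1+t)^k.
$$
An index set shattered by the traces labels distinct points shattered by the original family. So we may take $k=N$ and $v=V$, obtaining $(N/V)^V(1+V/N)^N\le(eN/V)^V$. ∎

## B Proofs in Section 4

### B.1 Proof of Theorem 1

Given $\mathcal D_n$, the $m$ calibration scores and the test score under $\hat\theta$ are exchangeable. Coverage fails exactly when at least $c_m$ of these scores lie strictly below the test score. At most $m+1-c_m$ entries of any list of $m+1$ numbers have that many entries strictly below them. The failure probability is thus at most $(m+1-c_m)/(m+1)\le\alpha$. ∎

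### B.2 Proof of Theorem 2

Draw $n$ pairs of points, all independent with law $P$. In each pair, let a fair coin send one point to $\mathcal D_n$ and the other to an auxiliary sample $\mathcal D_n'$. Draw $\mathcal D_m$ independently. The three samples are then independent and each is i.i.d., so $\Delta$ has its original law. Write $P_n,P_n',P_m$ for their empirical frequencies.

**Three sets.** Define
$$
\begin{aligned}
A_1&=A\big(\theta^\star,\ R^\star(\theta^\star)+\eta_n/\kappa\big),\\
A_2&=A\big(\hat\theta,\ R^\star(\hat\theta)+\eta_m/\kappa\big),\\
A_3&=A\big(\hat\theta,\ R^\star(\hat\theta)-(\eta_n+\beta_n)/\kappa\big).
\end{aligned}
$$
The scores have densities, so $P(A(\theta,R^\star(\theta)))=\tau$ for every $\theta$. Each shift above is at most $\rho$, so (b) gives
$$
P(A_1)\ge\tau+\eta_n,\qquad P(A_2)\ge\tau+\eta_m,\qquad P(A_3)\le\tau-\eta_n-\beta_n. \tag{1}
$$

**Four comparisons.** We claim that each of the following fails with probability at most $\delta/4$:
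$$
\begin{aligned}
&\text{(i)}\ \ P_n(A_1)\ge\tau+2/n, &\qquad &\text{(ii)}\ \ P_m(A_2)\ge\tau+2/m,\\
&\text{(iii)}\ \ P_n'(A_3)\le\tau-\beta_n, &\qquad &\text{(iv)}\ \ P_n(A_3)<P_n'(A_3)+\beta_n.
\end{aligned}
$$
In (i)–(iii), the set is independent of the sample on which it is tested: $A_1$ is nonrandom, while $A_2$ and $A_3$ are functions of $\mathcal D_n$. Condition on $\mathcal D_n$ in the latter two cases. The claims then follow from (1) and Lemma 1 with $t=\sqrt{\log(4/\delta)/(2N)}$, where $N$ is the size of the tested sample.

For (iv), condition on the pairs, so that only the coins are random. For a fixed $A\in\mathcal A$, the frequency $P_n(A)$ is an average of $n$ independent indicators. Its mean is $(P_n(A)+P_n'(A))/2$, a number that does not depend on the coins. Lemma 1 with $t=\beta_n/2$ gives
$$
\mathbb P\{P_n(A)-P_n'(A)\ge\beta_n\mid\text{pairs}\}\le e^{-n\beta_n^2/2}=\frac\delta4\Big(\frac{2en}{V}\Big)^{-V}.
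$$
This event depends on $A$ only through its trace on the $2n$ points. By Lemma 2 there are at most $(2en/V)^V$ traces, and $A_3$ has one of them however the coins fall. A union bound, followed by averaging over the pairs, proves the claim.

**From frequencies to the loss.** With probability at least $1-\delta$, all four comparisons hold. Then (iii) and (iv) give $P_n(A_3)<\tau$. By definition, $R(\mathcal D;\theta)\le r$ if and only if $P_{\mathcal D}(A(\theta,r))\ge c_N/N$. Since $\tau\le c_N/N\le\tau+2/N$, we obtain
$$
R(\mathcal D_n;\theta^\star)\le R^\star(\theta^\star)+\frac{\eta_n}{\kappa},\qquad
R(\mathcal D_m;\hat\theta)\le R^\star(\hat\theta)+\frac{\eta_m}{\kappa},\qquad
R^\star(\hat\theta)<R(\mathcal D_n;\hat\theta)+\frac{\eta_n+\beta_n}{\kappa}. \tag{2}
$$
By monotonicity and (c), if $r'\le r+t$ with $t\ge0$, then $\mathcal L(\theta,r')\le\mathcal L(\theta,r)+L_rt$. Use in turn the last two inequalities of (2), condition (d), and the first inequality of (2):
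$$
\begin{aligned}
\mathcal L(\hat\theta,R(\mathcal D_m;\hat\theta))
&\le\mathcal L(\hat\theta,R(\mathcal D_n;\hat\theta))+\tfrac{L_r}{\kappa}(\eta_m+\eta_n+\beta_n)\\
&\le\mathcal L(\theta^\star,R(\mathcal D_n;\theta^\star))+\tfrac{L_r}{\kappa}(\eta_m+\eta_n+\beta_n)+\epsilon_{\rm opt}\\
&\le\mathcal L(\theta^\star,R^\star(\theta^\star))+\tfrac{L_r}{\kappa}(\eta_m+2\eta_n+\beta_n)+\epsilon_{\rm opt}.\qquad∎
\end{aligned}
$$

### B.3 Proof of Corollary 1

The size conditions of Theorem 2 hold for large $m,n$, because $\eta_N$ and $\beta_n$ tend to zero. Put $H=V\log(en/V)+\log(16/\delta)$. For $n\ge V$ we have $\log(2en/V)\le2\log(en/V)$, and so
$$
\beta_n+2\eta_n\le(2+\sqrt2)\sqrt{H/n}+4/n\le2\sqrt{32H/n}+4/n.
$$
Substitute this and the definition of $\eta_m$ into Theorem 2. ∎

## C Necessity of a Common Neighborhood

This example supports Remark 1 and is not used in the proofs above.

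Take $\mathcal Y=\mathbb R$, $\hat f=0$, $\tau=1/4$, and $Y$ uniform on $[-1,0]\cup[1,2]$. Let $g(z,u)=\max\{u,0\}$, with its maximum over an empty set taken to be $0$. Let $\Theta=\{\theta_j:j\ge4\}$, where
$$
s(y;\theta_j)=\max\{y,\ -jy-j/2-1\}.
$$
The sublevel sets are the intervals $[-\tfrac12-\tfrac{1+r}{j},\,r]$. Hence $V\le2$ and $\mathcal L(\theta_j,r)=\max\{r,0\}$, so $L_r=1$. For $-1/2\le r\le1$,
$$
P(A(\theta_j,r))=\frac14+\frac12\Big(\min\{r,0\}+\frac{1+r}{j}\Big).
$$
Thus $R^\star(\theta_j)=-1/(j+1)$, and the oracle loss is $0$. The score density is at least $\kappa=1/2$ on $(-1/2,0)$, which is a neighborhood of every $R^\star(\theta_j)$. Its right endpoint approaches $R^\star(\theta_j)$ as $j$ grows.

Set $m=n$ and $\epsilon_{\rm opt}=1/2$. Let the learner return $\theta_n$ when $R(\mathcal D_n;\theta_n)\le0$, in which case $\theta_n$ is an exact minimizer. Otherwise let it return the first $\theta_j$ satisfying (d).

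The sets $A(\theta_n,0)$ and $A(\theta_n,1)$ have probabilities $\frac14+\frac1{2n}$ and $\frac14+\frac1n$, while $c_n=n/4+O(1)$. By the central limit theorem, the independent events $\{R(\mathcal D_n;\theta_n)\le0\}$ and $\{R(\mathcal D_m;\theta_n)>1\}$ each have probability tending to $1/2$. On their intersection, $\Delta>1$. The right-hand side in Corollary 1 tends to $1/2$, so for each $\delta<1/4$ that bound fails for all large $n$.
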